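# A Projection Can Destroy the O(1/N) Last-Iterate Bound of the Forward-Backward Algorithm with Linesearch

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the last iterate of the projected forward-backward algorithm of Suantai, Kankam and Cholamjiak, run without inertia. We assume that the smooth term has an $L$-Lipschitz gradient and that the constraint set contains an unconstrained minimizer. Without the projection, the objective gap after $N$ steps is $O(1/N)$, with a constant independent of the dimension. We show that no such bound survives the projection, even if the linesearch backtracks at most once per iteration. Let $\kappa=\sigma L$, where $\sigma$ is the first trial step. For large $\kappa$, $N\ge\kappa$ and dimension $d\ge 8$, the normalized worst-case gap is $N^{-1}\min\{N,\kappa^d\}^{\Theta(1)}$, with absolute constants in the exponent. A dimension-free bound $O(N^{-p})$ with $p=p(\kappa)>0$ still holds, but the best exponent tends to zero as $\kappa\to\infty$. The slow examples depend on $N$, and the exact exponent is left open.

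**Keywords:** convex minimization; forward-backward algorithm; linesearch; last iterate; worst-case complexity

## 1. Introduction

Let $H$ be a real Hilbert space and let $\Omega\subset H$ be nonempty, closed and convex. Consider the problem

$$\min_{u\in\Omega}F(u),\qquad F=f+g, \tag{1}$$

where $f$ is convex with an $L$-Lipschitz gradient and $g$ is proper, lower semicontinuous and convex. For $\Omega=H$, a standard method is forward-backward splitting [1]. Bello Cruz and Nghia [2] equipped it with a linesearch that restarts from the same trial step at every iteration. Suantai, Kankam and Cholamjiak [3] added a summable inertial term and a projection after each step. When the inertial parameters are zero, a choice that [3] allows, their method reads as follows.

> **Algorithm 1** ([3], without inertia). Let $\sigma>0$, $\phi\in(0,1)$, $\delta\in(0,\frac12)$ and $u^1\in H$. For $k\ge1$, compute
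> $$v^k=\operatorname{prox}_{\alpha_kg}\big(u^k-\alpha_k\nabla f(u^k)\big),\qquad u^{k+1}=P_\Omega(v^k),$$
> where $\alpha_k$ is the first of $\sigma,\sigma\phi,\sigma\phi^2,\dots$ for which
> $$\alpha_k\|\nabla f(v^k)-\nabla f(u^k)\|\le\delta\|v^k-u^k\|. \tag{2}$$

The convergence proof in [3] discards the term $F(v^k)-F(u_*)$, where $u_*$ solves (1), in its inequality (15). This is justified when $\Omega$ contains an unconstrained minimizer of $F$, which we assume throughout. We write $F_*=\min_HF$ and let $D$ be the distance from $u^1$ to the solution set.

No rate is given in [3]. For $\Omega=H$ and steps bounded below by $\alpha>0$, it is known [2] that

$$F(v^N)-F_*\le\frac{D^2}{2\alpha N}. \tag{3}$$

The projection never increases the distance to a solution, so one might expect it to be harmless. This leads to our question.

*Does the bound (3) survive the projection, at least up to a constant?*

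It does not. With $\kappa=\sigma L$, we prove the following for every choice of $\phi$ and $\delta$.

- In every Hilbert space, the gap is $O(N^{-p})$ with an explicit $p>0$, of order $\kappa^{-1/2}$ for large $\kappa$ (Theorem 1).
- If $\Omega$ has finite dimension $d$, the gap is $O(1/N)$ with a constant exponential in $d$ (Theorem 2).
- Over all dimensions, the worst case loses a power of $N$, even with at most one backtrack per iteration (Theorem 3).
- For large $\kappa$, no dimension-free bound $O(N^{-p})$ holds with $p>42/\log\kappa$. For large $\kappa$, $N\ge\kappa$ and $d\ge8$, the worst-case loss in dimension $d$ relative to $D^2/(\sigma N)$ is $\min\{N,\kappa^d\}^{\Theta(1)}$ (Theorem 4).

In the slow examples, $\Omega$ is a coordinate subspace, $g$ is piecewise linear, and the steps are the ones selected by (2).

Apart from [2], the closest results that we know concern last iterates of subgradient, incremental and stochastic methods with prescribed steps [4–8]. The proof of Theorem 1 compares the run with its own earlier iterates, a device taken from Shamir and Zhang [4] and Lin et al. [5]. An exponent depending on the step size also occurs in the upper bounds of Attia et al. [8] for stochastic gradient descent. Our examples use the interpolation theorem of Taylor, Hendrickx and Glineur [9]. To our knowledge, the slowdown and its matching dependence on the dimension are new.

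Section 2 collects the tools, including a geometric lemma. Section 3 proves the upper bounds. Section 4 constructs the slow examples and combines the two sides, and Section 5 concludes.

## 2. Preliminaries

We use two standard facts [10]. First, $v=\operatorname{prox}_{\alpha g}(u)$ if and only if $(u-v)/\alpha\in\partial g(v)$. Second,

$$\|P_\Omega v-z\|^2+\|v-P_\Omega v\|^2\le\|v-z\|^2\qquad(v\in H,\ z\in\Omega). \tag{4}$$

All logarithms are natural.

**Lemma 1** ([2,3]). *In Algorithm 1, $\alpha_k\ge\min\{\sigma,\phi\delta/L\}$. Moreover, for every $y\in\operatorname{dom}g$,*

$$2\alpha_k\big(F(v^k)-F(y)\big)\le\|u^k-y\|^2-\|v^k-y\|^2-(1-2\delta)\|u^k-v^k\|^2. \tag{5}$$

**Proof.** Every trial step at most $\delta/L$ passes (2), which gives the first claim. For the second, omit the index $k$ and add the inequalities

$$\begin{aligned}
g(y)&\ge g(v)+\langle (u-v)/\alpha-\nabla f(u),\,y-v\rangle,\\
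f(y)&\ge f(u)+\langle\nabla f(u),y-u\rangle,\\
f(u)&\ge f(v)+\langle\nabla f(v),u-v\rangle.
\end{aligned}$$

By (2), this gives $\alpha(F(v)-F(y))\le\langle u-v,v-y\rangle+\delta\|u-v\|^2$, which is (5). □

**Lemma 2** ([9]). *Let $(w_i,G_i,f_i)$ be finitely many triples in $\mathbb R^n\times\mathbb R^n\times\mathbb R$ such that*

$$f_i\ge f_j+\langle G_j,w_i-w_j\rangle+\frac1{2L}\|G_i-G_j\|^2\qquad\text{for all }i,j.$$

*Then there is a convex function on $\mathbb R^n$ with an $L$-Lipschitz gradient that has value $f_i$ and gradient $G_i$ at each $w_i$.*

The next lemma limits the length of a sequence that keeps approaching all of its earlier terms. Its proof uses a variant of the classical fact that $\mathbb R^d$ contains only $O(d)$ unit vectors with pairwise nonpositive inner products [11].

**Lemma 3.** *Let $q_0,\dots,q_m$ be distinct points of $\mathbb R^d$. Suppose that, for each $i$, the distance $\|q_l-q_i\|$ is nonincreasing in $l$ for $l>i$. Then $m\le2336\,d$.*

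**Proof.** Translate so that $q_m=0$. For $0\le i<m$, put $w_i=q_{i+1}-q_i$ and $s_i=\max_{l\ge i}\|w_l\|$. All points after $q_i$ lie within distance $\|w_i\|$ of $q_i$. Hence

$$\|q_i\|\le\|w_i\|\le s_i\le2\|w_i\|.$$

For $i<l$, the inequality $\|q_m-q_i\|\le\|q_l-q_i\|$ gives $2\langle q_i,q_l\rangle\le\|q_l\|^2$.

Since $(s_i)$ is nonincreasing, the sets $\Lambda_c=\{l:2^{-c-1}<s_l\le2^{-c}\}$, $c\in\mathbb Z$, are consecutive blocks of indices. For each nonempty block, let $l_c$ be its first index and put $b_c=2^cq_{l_c}$. Then

$$\|b_c\|\le1,\qquad\langle b_c,b_{c'}\rangle\le2^{-|c-c'|-1}\quad(c\ne c').$$

Let $\Gamma$ be the Gram matrix of the $b_c$. Its entrywise positive part $\Gamma^+$ has row sums at most $2$. Since $\Gamma$ is positive semidefinite, every vector $\xi$ satisfies

$$\xi^T\Gamma\xi\le|\xi|^T(2\Gamma^+-\Gamma)|\xi|\le4\|\xi\|^2.$$

Consequently,

$$\sum_c\langle q,b_c\rangle^2\le4\|q\|^2\qquad(q\in\mathbb R^d). \tag{6}$$

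For $i<l<m$, let $B_{il}=\|q_l-q_i\|^2-\|q_{l+1}-q_i\|^2\ge0$. Fix $i\in\Lambda_{c_0}$. We estimate $\sum_{l>i}B_{il}^2/s_l^2$ block by block.

We have $\sum_{l>i}B_{il}\le s_i^2$, so the indices in $\Lambda_{c_0}$ contribute at most $4s_i^2$. For a nonempty block with $c>c_0$, telescoping gives

$$\sum_{l\in\Lambda_c}B_{il}\le\|q_{l_c}-q_i\|^2-\|q_i\|^2\le2^{-c}\big(2^{-c}+2|\langle q_i,b_c\rangle|\big).$$

This block therefore contributes at most $8\cdot4^{-c}+32\langle q_i,b_c\rangle^2$. Summing and using (6), we obtain

$$\sum_{l>i}\frac{B_{il}^2}{s_l^2}\le\Big(4+\frac{32}3+128\Big)s_i^2\le143\,s_i^2. \tag{7}$$

Let $A$ be the Gram matrix of the $m$ vectors $w_i/s_i$. For $l\ge i+2$, we have $2\langle w_i,w_l\rangle=B_{i+1,l}-B_{il}$, a difference of nonnegative numbers. Thus (7) gives $\sum_{l\ge i+2}A_{il}^2\le143/2$. All entries of $A$ have modulus at most $1$, so $\|A\|_F^2\le146m$. Also $\operatorname{tr}A\ge m/4$ and $\operatorname{rank}A\le d$. The inequality $(\operatorname{tr}A)^2\le\operatorname{rank}(A)\|A\|_F^2$ now yields $m\le16\cdot146\,d$. □

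## 3. Results

We assume the following conditions.

- **(A1)** $f:H\to\mathbb R$ is convex with an $L$-Lipschitz gradient, and $g:H\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous and convex.
- **(A2)** $\Omega$ is closed and convex, and $S=\Omega\cap\operatorname{argmin}_HF$ is nonempty.

Let $D=\operatorname{dist}(u^1,S)$, and let $R\ge1$ be any number such that $\alpha_k\ge\sigma/R$ for all $k$. By Lemma 1, one may take $R=\max\{1,\sigma L/(\phi\delta)\}$. We measure the objective gap and the infeasibility of $v^k$ together, by

$$\varepsilon_k=2\alpha_k\big(F(v^k)-F_*\big)+\operatorname{dist}(v^k,\Omega)^2.$$

In particular, $\sigma(F(v^k)-F_*)\le R\varepsilon_k/2$.

**Lemma 4.** *Under (A1) and (A2), the sequence $\operatorname{dist}(u^k,S)$ is nonincreasing and $\sum_k\varepsilon_k\le D^2$. Moreover, for $j<k$,*

$$\|u^{k+1}-u^{j+1}\|^2\le\|u^k-u^{j+1}\|^2-\varepsilon_k+\max\Big\{\frac{\alpha_k}{\alpha_j},\frac1{1-2\delta}\Big\}\,\varepsilon_j. \tag{8}$$

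**Proof.** Let $z\in\Omega$ and $y\in\operatorname{dom}g$. We have

$$\|u^k-y\|^2-\|v^k-y\|^2=\|u^k-z\|^2-\|v^k-z\|^2+2\langle u^k-v^k,z-y\rangle.$$

The last term is at most $(1-2\delta)\|u^k-v^k\|^2+\|z-y\|^2/(1-2\delta)$. Together with (4) and (5), this gives

$$\|u^{k+1}-z\|^2+\varepsilon_k\le\|u^k-z\|^2+2\alpha_k\big(F(y)-F_*\big)+\frac{\|z-y\|^2}{1-2\delta}.$$

Taking $y=z\in S$ proves the first two claims. Taking $y=v^j$ and $z=u^{j+1}$ proves (8). □

Our first bound holds in every dimension.

**Theorem 1.** *Under (A1) and (A2), Algorithm 1 satisfies, for all $N\ge1$,*

$$\varepsilon_N\le\tfrac32D^2N^{-p},\qquad p=\frac{1-2\delta}{\sqrt R}.$$

**Proof.** Put $b_k=\alpha_k+\sigma/\sqrt R$. As $\alpha_k$ ranges over $[\sigma/R,\sigma]$, each of $b_k$ and $b_k/\alpha_k$ varies by a factor of at most $\sqrt R$. Hence $\max\{1,\alpha_k/\alpha_j\}\le\sqrt R\,b_k/b_j$, and the maximum in (8) is at most $b_k/(pb_j)$.

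Let $T_j=\sum_{k=j}^N\varepsilon_k$ and $B_j=\sum_{k=j}^Nb_k$. For $j<N$, summing (8) over $k=j+1,\dots,N$ gives $T_{j+1}\le B_{j+1}\varepsilon_j/(pb_j)$. By Bernoulli's inequality,

$$T_j\ge\Big(1+p\frac{b_j}{B_{j+1}}\Big)T_{j+1}\ge\Big(\frac{B_j}{B_{j+1}}\Big)^pT_{j+1}.$$

It follows that $\varepsilon_N\le(b_N/B_1)^pT_1\le(\sqrt R/N)^pD^2$. Finally, $(\sqrt R)^p\le e^{1/e}<3/2$. □

In finite dimension, the order $1/N$ returns.

**Theorem 2.** *Assume (A1) and (A2), and suppose that the affine hull of $\Omega$ has dimension at most $d$, where $1\le d<\infty$. Put $M=\max\{R,1/(1-2\delta)\}$. Then Algorithm 1 satisfies, for all $N\ge1$,*

$$\varepsilon_N\le M^{2400d}\,\frac{D^2}N.$$

**Proof.** We may assume $D>0$. Put $m=2400d$ and $t_i=M^iD^2/N$, and suppose that $\varepsilon_N>t_m$.

For $0\le i\le m$, let $j_i$ be the last index $j\le N$ with $\varepsilon_j\le t_i$. It exists because $\sum_k\varepsilon_k\le D^2$. Taking $k=j+1$ in (8) gives $\varepsilon_{j+1}\le M\varepsilon_j$. Therefore

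$$j_0<j_1<\dots<j_m<N.$$

Set $q_i=u^{j_i+1}\in\Omega$. If $i<m$ and $j_{i+1}<k\le N$, then $\varepsilon_k>t_{i+1}\ge M\varepsilon_{j_i}$. By (8), the distance $\|u^k-q_i\|$ is thus strictly decreasing on the range $j_{i+1}+1\le k\le N+1$.

In particular, $\|q_l-q_i\|$ is positive and decreasing in $l$ for $i<l\le m$. Lemma 3 gives $m\le2336d$, a contradiction. □

**Remark 1.** For the inpainting objective in [3], $L=1$. With $\sigma=1$ and $\phi=\delta=0.4$, one of the settings tested there, the steps belong to $\{1,0.4\}$. Theorems 1 and 2 then apply with $R=2.5$, provided that (A2) holds and inertia is switched off.

## 4. Slow Examples

The examples alternate between phases of long and short steps. In a long-step phase, $v^k$ has a small objective value but lies relatively far from $\Omega$. A short-step phase converts this distance into objective value. When the long step returns, that value is converted into a larger distance than before. Each cycle thus multiplies the error by a fixed factor, while using only four new coordinates.

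**Theorem 3.** *Fix $\sigma>0$, $\phi\in(0,1)$, $\delta\in(0,\frac12)$ and an integer $m\ge1$, and put $R=\phi^{-m}$. There are constants $q>G>1$ and $c,\kappa_1>0$, depending only on $\phi$ and $m$, with the following property.*

*For all integers $J\ge1$ and $N\ge q^J$, there are a problem on $\mathbb R^{4J+4}$ satisfying (A1) and (A2), and a starting point with $D\le1$, such that:*

1. *$\Omega$ is a coordinate subspace, $g$ is finite and piecewise linear, and $\sigma L\le\kappa_1$;*
2. *Algorithm 1 selects $\alpha_k\in\{\sigma,\sigma\phi^m\}$ for all $k\le N$;*
3. *both $\sigma(F(v^N)-F_*)$ and $\sigma(F(u^{N+1})-F_*)$ are at least $c\,G^J/N$.*

*If $R\ge16$, one may take $G=R/9$, $q=2^{20}G$, $c=1/16$ and $\kappa_1=1200R^2/(1-\phi)^2$.*

With $J=\lfloor\log N/\log q\rfloor$, the gap is at least a constant times $N^{-1+\log G/\log q}$. A power of $N$ is therefore lost already for $m=1$.

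**Proof.** Multiplying $f$ and $g$ by a positive constant and dividing $\sigma$ by it leaves the iterates, $\sigma L$ and $\sigma(F-F_*)$ unchanged. So we may assume $\sigma=R$. The two steps in the statement are then $R$ and $1$.

*Step 1: Parameters.* Choose $b\in[\frac12,1)$, $\lambda\in(0,\frac18]$ and $\gamma$ such that

$$\gamma\ge\frac1{1-4\lambda},\qquad\gamma\Big(\frac\gamma{1-4\lambda}-b\Big)<R\beta,\qquad\text{where }\beta=b(1-3\lambda-b). \tag{9}$$

This is possible for every $R>1$. Indeed, if $Rb>1$, the second inequality is strict at $(\gamma,\lambda)=(1,0)$, so we can take $\gamma=1/(1-4\lambda)$ with $\lambda$ small. For $R\ge16$, take instead $b=\frac12$, $\lambda=\frac1{16}$ and $\gamma^2=R/9$. Then (9) holds because $\gamma\ge\frac43$ and $\frac4{27}<\frac5{32}=\beta$.

Note that (9) forces $\beta>0$. Put

$$G=\gamma^2,\qquad q=\gamma^2\Big(\frac2\lambda\Big)^4,\qquad c=\frac{R\beta\lambda(1-4\lambda)}{\gamma^2},\qquad\kappa_1=\frac{75R^2}{\lambda(1-\phi)^2}.$$

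For $R\ge16$, this gives the stated $G$, $q$ and $\kappa_1$, and $c=135/2048>1/16$.

The run has phases $j=1,\dots,2J$. The step in phase $j$ will be $a_j=R$ for odd $j$ and $a_j=1$ for even $j$. Let $Y_1=\sqrt{\lambda(1-4\lambda)/N}$ and, for $1\le i\le J$, define

$$Y_{2i-1}=\gamma^{i-1}Y_1,\quad Y_{2i}=bY_{2i-1},\qquad E_{2i-1}=\frac{Y_{2i-1}^2}{1-4\lambda},\quad E_{2i}=Y_{2i-1}Y_{2i}.$$

Define the phase lengths $n_j$ and the scales $\rho_j$ by

$$\rho_0=1,\qquad n_j=\big\lfloor\lambda\rho_{j-1}^2/E_j\big\rfloor,\qquad\rho_j=n_jE_j/\rho_{j-1}.$$

Since $N\ge q^J$, we have $E_j\le\lambda\gamma^{2J}/N\le\lambda(\lambda/2)^{4J}$. Induction on $j$ gives

$$E_j\le\lambda\rho_{j-1}^2,\qquad n_j\ge1,\qquad\tfrac12\lambda\rho_{j-1}\le\rho_j\le\lambda\rho_{j-1}.$$

We also have $n_1=N$ and

$$(E_j/\rho_{j-1})^2\le\lambda E_j\le2\lambda Y_j^2. \tag{10}$$

*Step 2: The intended run.* Write points of $\mathbb R^{4J+4}$ as $u=(x,y,z,s,t)$, where $x=(x_0,\dots,x_{2J})$, $z=(z_1,\dots,z_{2J})$, and $y,s,t\in\mathbb R$. Let $e_j$ and $e_j'$ be the coordinate vectors for $x$ and $z$. Set $\Omega=\{(x,0,0,0,0)\}$, and define the linear functions

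$$h_j(x)=\frac{x_{j-1}-x_j}{\rho_{j-1}},\qquad\ell_j(u)=\frac{E_jh_j(x)-Y_j\big(y+\sqrt\lambda\,z_j\big)}{a_j}.$$

Put

$$d_j=\frac{E_j}{\rho_{j-1}}(e_j-e_{j-1}),\qquad\Delta_j=-a_j\nabla\ell_j=\big(d_j,\ Y_j,\ \sqrt\lambda\,Y_je_j',\ 0,\ 0\big).$$

Let $p_0=e_0$ and $p_j=p_{j-1}+n_jd_j=p_{j-1}+\rho_j(e_j-e_{j-1})$. Phase $j$ consists of the pairs

$$u=(p_{j-1}+nd_j,0,0,0,0),\qquad v=u+\Delta_j,\qquad n=0,\dots,n_j-1. \tag{11}$$

For each pair except the last, $P_\Omega v$ is the point $u$ of the next pair.

Along the polygonal path through $p_0,\dots,p_{2J}$, we have $0\le x_i\le\rho_i$, and hence $h_i\le1$. On the segment $[p_{j-1},p_j]$, we also have $h_j\ge1-2\lambda$, and $h_i=0$ for $i\ge j+2$. Thus every point $v$ of phase $j$ satisfies

$$a_j\ell_j(v)\ge(1-2\lambda)E_j-(1+\lambda)Y_j^2,\qquad a_i\ell_i(v)\le E_i-Y_iY_j\quad(i\ne j), \tag{12}$$

and $\ell_i(v)<0$ for $i\ge j+2$. We claim that

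$$\ell_j(v)>\max\{0,\ell_i(v)\}\qquad\text{for all }i\ne j. \tag{13}$$

Suppose that $j$ is odd. Then $\ell_j(v)>0$, because $(1-2\lambda)/(1-4\lambda)>1+\lambda$. For odd $i<j$, we have $Y_j\ge\gamma Y_i$, so $E_i\le Y_iY_j$ by (9). For even $i\le j+1$, we have $E_i=Y_iY_{i-1}\le Y_iY_j$. Hence $\ell_i(v)\le0$ for all $i\neq j$.

Suppose that $j$ is even, and put $Y=Y_{j-1}$. By (12),

$$\ell_j(v)\ge\beta Y^2>0. \tag{14}$$

For odd $i\le j+1$, write $Y_i=rY$ with $0<r\le\gamma$. Convexity in $r$ and (9) give

$$\ell_i(v)\le\frac rR\Big(\frac r{1-4\lambda}-b\Big)Y^2<\beta Y^2.$$

For even $i<j$, write $Y_{i-1}=rY$ with $r\le1/\gamma\le1-4\lambda$. Then

$$\ell_i(v)\le br(r-b)Y^2\le b\max\{0,1-4\lambda-b\}\,Y^2<\beta Y^2.$$

This proves (13).

*Step 3: The function $g$.* Let $I_j$ be the segment $[p_{j-1}+d_j,\,p_j]$, and let $\operatorname{dist}_\infty$ denote distance in the maximum norm. For $\eta>0$, define the convex piecewise linear function

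$$g=\max\{0,g_1,\dots,g_{2J}\},\qquad g_j(u)=\ell_j(u)+\eta\max\{0,\operatorname{dist}_\infty(x,I_j)-s\}.$$

Let $u_*\in\Omega$ have as its $x$-part a small positive multiple of $(1,2,\dots,2J+1)$, chosen so that $\|u_*-(p_0,0,0,0,0)\|\le1$. Then $\ell_j(u_*)<0$ for all $j$.

There are finitely many pairs (11), and $g_j(v)=\ell_j(v)$ in phase $j$. By (13), we can fix $\eta$ so small that $g(u_*)=0$ and that $g(v)=\ell_j(v)$ at every point $v$ of every phase $j$. Since $g\ge\ell_j$ everywhere, it follows that $\nabla\ell_j\in\partial g(v)$. Hence

$$v=\operatorname{prox}_{a_jg}(u)\qquad\text{for every pair (11) of phase }j. \tag{15}$$

*Step 4: Trial displacements.* Let $u$ be a point in (11) and let $1\le\alpha\le R$. Put $v=\operatorname{prox}_{\alpha g}(u)$ and $\Delta=v-u$, so that $-\Delta/\alpha\in\partial g(v)$.

The functions $\operatorname{dist}_\infty(\cdot,I_j)$ are $1$-Lipschitz for the Euclidean norm. The subdifferential rule for a maximum therefore gives

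$$\Delta=\sum_j\frac{\alpha\pi_j}{a_j}\Delta_j+(\xi,0,0,s,0),\qquad\|\xi\|\le s=\alpha\eta\sum_j\pi_j\tau_j. \tag{16}$$

Here $\pi_j\ge0$, $\sum_j\pi_j\le1$ and $\tau_j\in[0,1]$. Moreover, $\tau_j=1$ whenever the $x$-part of $v$ satisfies $\operatorname{dist}_\infty(x,I_j)>s$.

Put $Q(x,y,z,s,t)=(y,z,s)$ and $\Delta_0=0$. We need three facts.

**(a)** *For $0\le i\le2J$, we have $\|\Delta-\Delta_i\|\le4\|Q(\Delta-\Delta_i)\|$.*

Write $\Delta-\Delta_i=\sum_jc_j\Delta_j+(\xi,0,0,s,0)$. Its $z$-part has norm $Z=(\lambda\sum_jc_j^2Y_j^2)^{1/2}$. By (10), its $x$-part has norm at most

$$2\Big(\sum_jc_j^2E_j^2/\rho_{j-1}^2\Big)^{1/2}+s\le2\sqrt2\,Z+s\le3\|Q(\Delta-\Delta_i)\|.$$

Its $t$-part is zero, so (a) follows.

**(b)** *If $i$ is odd and $\alpha\le\phi R$, then $\|\Delta-\Delta_i\|\ge(1-\phi)\sqrt\lambda\,Y_i$.*

This follows by comparing the $z_i$-coordinates, because $\alpha\pi_i/a_i\le\phi$.

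**(c)** *If $u$ belongs to an even phase $j$, then $\Delta\ne0$. If also $\alpha=R$, then $\Delta\ne\Delta_i$ for every odd $i$.*

The first claim holds because $g(u)\ge\ell_j(u)>0=\min g$. For the second, suppose that $\alpha=R$ and $\Delta=\Delta_i$ with $i$ odd. The $z_i$-coordinate in (16) gives $\pi_i=1$, and the $s$-coordinate gives $s=0$ and $\tau_i=0$. Hence the $x$-part of $v$ lies in $I_i$, and the $x$-part of $u$ lies in the half-open segment $[p_{i-1},p_i)$. It also lies in $[p_{j-1},p_j)$. These segments are disjoint because $d_1,\dots,d_{2J}$ are linearly independent, a contradiction.

*Step 5: The function $f$.* We choose $f$ so that its gradient vanishes on $\Omega$ and (2) selects the steps $a_j$. Put

$$\mu=\frac\delta R,\qquad K=\frac{12\delta}{(1-\phi)\sqrt\lambda},\qquad\nu_\alpha(\Delta)=\Big(\frac{\delta^2}{\alpha^2}\|\Delta\|^2-\mu^2\|Q\Delta\|^2\Big)^{1/2}.$$

For $1\le\alpha\le R$, the function $\nu_\alpha$ is a seminorm bounded by $\delta\|\cdot\|$. For $\Delta\ne0$, its value is strictly decreasing in $\alpha$. With $a_0=1$, define

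$$\omega(\zeta)=\min_{0\le i\le2J}\big\{\nu_{a_i}(\Delta_i)+K\|\zeta-Q\Delta_i\|\big\}.$$

This function is nonnegative and $K$-Lipschitz, and $\omega(0)=0$.

Let $\mathcal Z$ be the finite set consisting of $0$ and all vectors $Q\operatorname{prox}_{\alpha g}(u)$ with $u$ in (11) and $\alpha\in\{R,R\phi,\dots,1\}$. For $\zeta\in\mathcal Z$, prescribe at $(\zeta,0)$ the value $\frac\mu2\|\zeta\|^2$ and the gradient $(\mu\zeta,\omega(\zeta))$. The condition of Lemma 2 becomes

$$\frac\mu2\|\zeta-\zeta'\|^2\ge\frac{\mu^2\|\zeta-\zeta'\|^2+|\omega(\zeta)-\omega(\zeta')|^2}{2L}.$$

It holds with $L=\mu+K^2/\mu$. Let $\tilde f$ be an interpolant and put $f(u)=\tilde f(Qu,t)$. Then

$$\sigma L=\delta+\frac{144\,\delta R^2}{\lambda(1-\phi)^2}\le\kappa_1.$$

Both $f$ and $\nabla f$ vanish on $\Omega$. In particular, $f\ge0$, $F_*=0$ and $u_*\in S$.

*Step 6: The linesearch.* Let $u$ belong to phase $j$ and let $\alpha\in\{R,R\phi,\dots,1\}$. Since $\nabla f(u)=0$, the trial point is $\operatorname{prox}_{\alpha g}(u)=u+\Delta$. Its $t$-part is zero and its image under $Q$ is $Q\Delta\in\mathcal Z$. The test (2) is therefore equivalent to

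$$\omega(Q\Delta)\le\nu_\alpha(\Delta). \tag{17}$$

For $\alpha=a_j$, (15) gives $\Delta=\Delta_j$, and (17) holds by the definition of $\omega$. This settles the odd phases, where $a_j$ is the first trial step.

Now let $j$ be even and $\alpha>1$. We must show that (17) fails. By (a) and the triangle inequality for $\nu_\alpha$, it suffices to prove that

$$\nu_{a_i}(\Delta_i)-\nu_\alpha(\Delta_i)+(K/4-\delta)\|\Delta-\Delta_i\|>0\qquad(0\le i\le2J). \tag{18}$$

Note that $K/4-\delta\ge2\delta/((1-\phi)\sqrt\lambda)$. There are three cases.

- If $i=0$, or if $i$ is odd and $\alpha=R$, the first two terms cancel. The third is positive by (c).
- If $i>0$ is even, then $a_i=1<\alpha$, so $\nu_{a_i}(\Delta_i)>\nu_\alpha(\Delta_i)$.
- If $i$ is odd and $\alpha\le\phi R$, the third term is at least $2\delta Y_i$ by (b). By (10), $\nu_\alpha(\Delta_i)\le\delta\|\Delta_i\|\le\delta\sqrt{1+5\lambda}\,Y_i<2\delta Y_i$.

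Thus (18) holds. Algorithm 1, started at $(p_0,0,0,0,0)$, produces exactly the pairs (11).

*Step 7: The final gap.* By (14), the last point $v$ of phase $2J$ satisfies

$$\sigma\big(F(v)-F_*\big)\ge R\,\ell_{2J}(v)\ge R\beta Y_{2J-1}^2=\frac{c\,G^J}N.$$

The same bound holds at $P_\Omega v$, because $\ell_{2J}(P_\Omega v)\ge\ell_{2J}(v)$.

The run has at least $n_1=N$ iterations. Its last $N$ iterations form a run of Algorithm 1 in their own right. By Lemma 4, the starting point of that run is within distance $1$ of $S$. □

We now combine the bounds. Fix $\phi$ and $\delta$. Let $W(N,d,\kappa)$ be the supremum of $\sigma(F(v^N)-F_*)$ over all runs of Algorithm 1 that satisfy (A1), (A2), $\dim H\le d$, $\sigma L\le\kappa$ and $D\le1$. The value $d=\infty$ means that the dimension is unrestricted.

**Theorem 4.** *There is $\kappa_0=\kappa_0(\phi,\delta)$ such that the following hold whenever $N\ge\kappa\ge\kappa_0$.*

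*(i) For $8\le d\le\infty$,*

$$\frac{\min\{N,\kappa^d\}^{1/66}}N\le W(N,d,\kappa)\le\frac{\min\{N,\kappa^d\}^{4802}}N.$$

*(ii) In unrestricted dimension,*

$$\frac1\kappa\,N^{-42/\log\kappa}\le W(N,\infty,\kappa)\le\frac\kappa{\phi\delta}\,N^{-(1-2\delta)\sqrt{\phi\delta/\kappa}}.$$

**Proof.** For the upper bounds, take $R=\kappa/(\phi\delta)$ in Section 3. Theorem 1 gives the upper bound in (ii). If $\kappa_0$ is large, then $R\le M\le\kappa^2$. The bound $\varepsilon_N\le1$ gives $NW\le\kappa^2N\le N^3$. For finite $d$, Theorem 2 gives $NW\le\kappa^{2+4800d}$. Together these imply the upper bound in (i).

For the lower bounds, apply Theorem 3 with the largest $m$ such that $1200\phi^{-2m}/(1-\phi)^2\le\kappa$. Then $\phi^{-m}$ lies between two multiples of $\sqrt\kappa$ that depend only on $\phi$. For large $\kappa_0$, we therefore have

$$G\ge\max\{256,\kappa^{1/3}\},\qquad q=2^{20}G\le\kappa.$$

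For (i), take $J=\min\{\lfloor d/4\rfloor-1,\lfloor\log N/\log\kappa\rfloor\}$. Then $J\ge1$, $4J+4\le d$ and $q^J\le N$. Moreover, $J\ge\frac1{11}\min\{d,\log N/\log\kappa\}$. Hence

$$NW\ge G^J/16\ge G^{J/2}\ge\kappa^{J/6}\ge\min\{N,\kappa^d\}^{1/66}.$$

For (ii), take $J=\lfloor\log N/\log q\rfloor$. Since $16G\le\kappa$ and $\log q\ge\frac13\log\kappa$, we obtain

$$W\ge\frac1{16G}\,N^{-20\log2/\log q}\ge\frac1\kappa\,N^{-42/\log\kappa}.\qquad\square$$

**Remark 2.** The slowdown concerns the last iterate, and a change of output rule avoids it. Return the point $v^k$, $k\le N$, that minimizes the computable quantity $2\sigma F(v^k)+\|v^k-u^{k+1}\|^2$. Under (A1) and (A2), Lemma 4 shows that this point satisfies

$$2\sigma\big(F(v^k)-F_*\big)+\operatorname{dist}(v^k,\Omega)^2\le\frac{RD^2}N$$

in every Hilbert space.

## 5. Conclusions

Projecting onto a set that contains an unconstrained minimizer can slow the last iterate of the forward-backward algorithm with linesearch. For Algorithm 1 under (A1) and (A2), a polynomial rate always holds. However, its best dimension-free exponent tends to zero as $\sigma L$ grows, whereas the exponent $1$ is always available without the projection. In finite dimension the order $1/N$ is recovered. For large $\sigma L$, the best constant is exponential in the dimension.

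Several questions remain. We have placed the best dimension-free exponent only between multiples of $\kappa^{-1/2}$ and $1/\log\kappa$. The slow examples depend on $N$, so they do not show that one fixed infinite-dimensional problem converges this slowly. They also do not use the nuclear norm. Finally, the upper bounds are proved only without inertia.
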